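# EXACT SMOOTHNESS THRESHOLDS FOR THE CHAIN RULE AND SARD'S THEOREM IN DESIGN CENTERING, TOLERANCING AND TUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constraint function of a design centering, tolerancing and tuning (DCTT) problem is a max-min-max. We study such functions with $n$ design variables, $C^r$ data and $q\ge2$ alternating stages, of dimensions $d_1,\dots,d_q$, over compact sets satisfying the Mangasarian–Fromovitz condition. Let $D=(d_1+1)\cdots(d_{q-1}+1)d_q$. We show that the Lagrange multipliers of all such functions obey the chain rule, almost everywhere along every absolutely continuous curve, if and only if $r\ge D$. Sard's theorem holds for all such functions if and only if $r\ge nD$. Below these thresholds the conclusions fail for Clarke's generalized gradient as well. For the two stage problem with $r\ge D$, we deduce an implementable algorithm which uses one scenario at a time. Its accumulation points are feasible and stationary under a constraint qualification.

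## 1. Introduction

A manufactured device differs from its nominal design $x\in\mathbb R^n$ by an error $\varepsilon\in E\subset\mathbb R^{n_\varepsilon}$. Once the error is known, it can be partly corrected by a tuning $\tau\in T\subset\mathbb R^{n_\tau}$. The requirement that every device be tunable to finitely many specifications leads to the DCTT problem [1,2,3]

$$P:\ \min\{f(x)\mid\psi(x)\le0\},\qquad \psi(x)=\max_{\varepsilon\in E}\ \min_{\tau\in T}\ \max_{k\in K}\ \zeta^k(x,\varepsilon,\tau).\tag1$$

When processing steps alternate with trimming steps, further maxima and minima appear.

The function $\psi$ is locally Lipschitz but need not have directional derivatives, and the algorithm in [2] was restricted by its need for semismoothness. Polak [1] avoided this difficulty by giving each of finitely many scenarios $\varepsilon$ its own tuning variable, a construction now known as column-and-constraint generation [4]. However, his optimality condition can hold all along a feasible segment on which the cost strictly decreases, and his algorithm can converge to any point of that segment (see the Appendix). This leaves open the question behind [1,2]: when do derivatives of the specifications, taken at worst cases and optimal tunings, describe the behavior of $\psi$?

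For a single maximum of smooth functions, Danskin's theorem [5] gives the answer. For nested problems, the usual substitutes are a chain rule along curves and a Sard theorem. These two properties underlie the convergence theory of first order nonsmooth methods [8,22]. For semialgebraic or definable data, the chain rule passes through a maximization, by results of Pauwels [9] and of Bolte, Pauwels and Traoré [10]. The same papers show that without definability it need not. The chain rule is also known for functions with finitely many smooth pieces [11]. Sard theorems are known for a single minimum of smooth functions and for compactly indexed countable selections [12,13,14]. None of these results covers (1) with general smooth data.

We determine exactly how much smoothness each property requires. For (1), under a constraint qualification on $E$ and $T$, the chain rule requires $(n_\varepsilon+1)n_\tau$ derivatives and Sard's theorem requires $n(n_\varepsilon+1)n_\tau$. Each further stage contributes another factor, so the thresholds grow exponentially with the number of stages. No convexity, uniqueness or definability is assumed. Theorems 1 and 2 prove sufficiency, Theorem 3 proves necessity, and Theorem 4 gives the algorithm.

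Several tools are borrowed. The multiplier rule iterates the parametric optimality formula [7, Theorem 10.13], [9]. Passing to a manifold on which active functions agree is a device used for selections in [13]. Counting critical values by Taylor approximation is due to Yomdin [15]. The counterexamples start from Whitney's construction [19] and from the use of sums of Cantor sets in [20].

## 2. Nested Problems and Their Multipliers

A function of *depth* $0$ has the form $\psi=\max_{k\in K}\zeta^k$, with $K$ finite. For $q\ge1$ and positive integers $d_i$, a function on $\mathbb R^n$ has depth $q$ and *type* $(d_1,\dots,d_q)$ if

$$\psi(x)=\max_{y\in Y}\,[-\phi(x,y)],\qquad Y=\{y\in\mathbb R^{d_1}\mid g^s(y)\le0\text{ for all }s\},\tag2$$

where $\phi$ has depth $q-1$ and type $(d_2,\dots,d_q)$. The minus sign makes maxima and minima alternate. Thus (1) has type $(n_\varepsilon,n_\tau)$.

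We assume throughout that $f$ and all the $\zeta^k$ and $g^s$ are of class $C^r$, with $r\ge1$ an integer. Each $Y$ is nonempty, compact and given by finitely many constraints. It satisfies the Mangasarian–Fromovitz condition (MF): at each $y\in Y$, no nontrivial nonnegative combination of the active gradients $\nabla g^s(y)$ vanishes. We write $N_Y(y)$ for the convex cone generated by these gradients, and set

$$D=(d_1+1)\cdots(d_{q-1}+1)\,d_q.\tag3$$

At depth $0$, let $G_\psi(x)$ be the convex hull of the active gradients $\nabla\zeta^k(x)$. For (2) and a maximizer $y$, let

$$G_\psi(x;y)=\{v\mid(v,b)\in-G_\phi(x,y)\text{ for some }b\in N_Y(y)\}.\tag4$$

Let $G_\psi(x)$, or simply $G(x)$, be the convex hull of the sets (4) over all maximizers.

For (1) and a worst case $\varepsilon$, the set $G(x;\varepsilon)$ consists of the averages $\sum_{j,k}\mu_{jk}\nabla_x\zeta^k(x,\varepsilon,\tau_j)$, taken over optimal tunings $\tau_j$ and active indices $k$, such that

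$$-\sum_k\mu_{jk}\nabla_\tau\zeta^k(x,\varepsilon,\tau_j)\in N_T(\tau_j)\ \text{ for all }j,\qquad\sum_{j,k}\mu_{jk}\nabla_\varepsilon\zeta^k(x,\varepsilon,\tau_j)\in N_E(\varepsilon).\tag5$$

The second relation has no counterpart in the optimality condition of [1].

Let $\gamma$ be a $C^r$ map into $\mathbb R^n$ and $\ell$ a $C^r$ function. By induction on the depth, $\psi\circ\gamma+\ell$ has the same type as $\psi$, and

$$G_{\psi\circ\gamma+\ell}(w)=\gamma'(w)^TG_\psi(\gamma(w))+\nabla\ell(w).\tag6$$

We denote Clarke's generalized gradient [6] by $\partial$. The following facts are essentially standard (cf. [7,24]).

**Proposition 1:** The map $G$ is locally bounded and has a closed graph, and $\partial\psi(x)\subset G(x)$. For each maximizer $y$, the set $G(x;y)$ is nonempty, compact and convex, and

$$\psi(x+h)\ge\psi(x)+\min_{v\in G(x;y)}\langle v,h\rangle-o(|h|).\tag7$$

**Proof:** At depth $0$ the first sentence is well known. We proceed by induction. The maximizer map has a closed graph, and by MF so has $N_Y$. Local boundedness and closedness of $G$ now follow from (4) and Carathéodory's theorem.

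Suppose $\psi$ is differentiable at $x$. There is a $C^1$ function $\ell\ge\psi$ near $x$ with the same value and gradient at $x$ [7, Proposition 8.5]. Then $(x,y)$ locally minimizes $\phi+\ell$ on $\mathbb R^n\times Y$. Clarke's multiplier rule and MF give $\nabla\psi(x)\in G(x;y)$. Taking limits and convex hulls, we get $\partial\psi\subset G$.

Finally, let $\psi_y(x')=\max_{y'\in Y}[-\phi(x',y')-|y'-y|^2]$. Then $\psi_y\le\psi$, with equality at $x$, where $y$ is the only maximizer. By (6), $\partial\psi_y(x)\subset G(x;y)$. This gives nonemptiness and (7). □

We call $x$ *critical* for $\psi$ if $0\in G(x)$. We call $x$ *stationary* for $P$ if

$$\psi(x)\le0,\qquad\nabla f(x)+\nu v=0,\qquad\nu\psi(x)=0\qquad\text{for some }\nu\ge0,\ v\in G(x).\tag8$$

By Clarke's multiplier rule, a local minimizer of $P$ is stationary unless it is a critical point with $\psi(x)=0$.

## 3. The Chain Rule

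The chain rule does not by itself survive a maximization [9], so we propagate a stronger property. A *chart with $p$ parameters* is a $C^r$ function $u(x,w)$ on an open subset of $\mathbb R^n\times\mathbb R^p$. We call $v$ a *slope* of $u$ at $(x,z)$ if, for some $w$,

$$u(x,w)=z,\qquad\nabla_wu(x,w)=0,\qquad\nabla_xu(x,w)=v.$$

**Proposition 2:** Let $\psi$ have type $(d_1,\dots,d_q)$. There is a countable family of charts, each with at most $D$ parameters, such that for every $x$ the set $G(x)$ lies in the convex hull of their slopes at $(x,\psi(x))$.

**Proof:** At depth $0$ the $\zeta^k$ are charts without parameters. Suppose that $\phi$ in (2) has a suitable family with at most $D'$ parameters, and write $d=d_1$.

Let $v\in G(x;y)$. There are finitely many slopes $(a_j,b_j)$, at $((x,y),\psi(x))$, of negatives $u_j$ of charts of $\phi$, such that $v=\sum\mu_ja_j$ and

$$\mu\ge0,\quad\nu\ge0,\quad\sum_j\mu_j=1,\quad\sum_j\mu_jb_j=\sum_{s\text{ active}}\nu_s\nabla g^s(y).\tag9$$

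By MF, (9) defines a polytope. It therefore suffices to produce a chart with slope $\sum\mu_ja_j$ when $(\mu,\nu)$ is a vertex.

Let $J$ and $I$ be the supports of $\mu$ and $\nu$. The vectors $(1,b_j)$, $j\in J$, and $(0,\nabla g^s(y))$, $s\in I$, are linearly independent. By the implicit function theorem, the equations

$$u_j(x,y,w_j)=z\quad(j\in J),\qquad g^s(y)=0\quad(s\in I)\tag{10}$$

can be solved locally for $z$ and for $|J|+|I|-1$ coordinates of $y$. This gives a $C^r$ function $z=u(x,w)$, where $w$ consists of the $w_j$ and the remaining coordinates of $y$.

At the given point, $dz=\langle a_j,dx\rangle+\langle b_j,dy\rangle$ and $\langle\nabla g^s,dy\rangle=0$. By (9), $dz=\langle\sum\mu_ja_j,dx\rangle$, so $u$ has the required slope. It has at most $d+1-|J|+|J|D'$ parameters. This number is at most $d$ if $D'=0$, and at most $(d+1)D'$ if $D'\ge1$, in agreement with (3).

There are countably many systems (10) and choices of eliminated coordinates. For each of them, countably many implicit function neighborhoods cover the solutions at which the relevant Jacobian is invertible. □

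We shall use the quasi-convex decomposition of semialgebraic families [16]. For a semialgebraic family of subsets of $\mathbb R^m$, there are constants $N$ and $\Lambda\ge1$ with the following property. Each member is a union of $N$ sets, in each of which any two points are joined by an arc of length at most $\Lambda$ times their distance. Applying this to the sets $\{|\nabla\pi|\le1\}$ and scaling, we obtain:

**(Q)** There are $N$ and $\Lambda$, depending only on $m$ and $r$, such that for every polynomial $\pi$ of degree at most $r$ on $\mathbb R^m$ and every $c>0$, the set $\{|\nabla\pi|\le c\}$ is a union of $N$ sets on each of which $\pi$ is $\Lambda c$-Lipschitz.

**Proposition 3:** Let $u$ be a chart with $p\le r$ parameters, and let $x(\cdot)$, $z(\cdot)$ be defined on an interval. Let $\Sigma$ be the set of $t$ at which both are differentiable and $u$ has a slope $v$ at $(x(t),z(t))$ with $\dot z(t)\ne\langle v,\dot x(t)\rangle$. Then $\Sigma$ is a null set.

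**Proof:** Take $N$ and $\Lambda$ from (Q) with $m=n+p$. For $t\in\Sigma$, choose a corresponding $w(t)$ and $v$. Choose a rational $\kappa>0$ with

$$\kappa[(3\Lambda+1)|\dot x(t)|+1]<|\dot z(t)-\langle v,\dot x(t)\rangle|.$$

Next choose a rational vector $v_0$ and a compact rational box $C\ni(x(t),w(t))$ on which $|\nabla_xu-v_0|\le\kappa$. Subtract $\langle v_0,x\rangle$ from both $u$ and $z$. For some integer $l$ and all $t'$ with $|t'-t|\le1/l$, we then have

$$|z(t)-z(t')|\ge3\Lambda\kappa|x(t)-x(t')|+\kappa|t-t'|.\tag{11}$$

Only countably many choices are involved. We may therefore assume that $\kappa$, $v_0$ and $C$ are the same for all $t\in\Sigma$, that $|\nabla_xu|\le\kappa$ on $C$, and that (11) holds for all $t,t'\in\Sigma$.

Divide the range of $w$ into $O(\delta^{-p})$ cells of diameter at most $\delta$. If $w(t)$ and $w(t')$ lie in one cell, then $|z(t)-z(t')|\le\kappa|x(t)-x(t')|+O(\delta)$. By (11), $|x(t)-x(t')|=O(\delta)$. Hence the points $(x(t),w(t))$ belonging to one cell are within $O(\delta)$ of each other.

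Let $\pi$ be the Taylor polynomial of $u$, of degree $r$, at one of these points. At all of them,

$$|u-\pi|\le\omega\delta^r,\qquad|\nabla u-\nabla\pi|\le\omega\delta^{r-1}.$$

Here $\omega=\omega(\delta)>0$ is independent of the cell and tends to $0$ with $\delta$.

Put $\theta=\omega\delta^{r-1}/\kappa$ and $\tilde\pi(x,\theta w)=\pi(x,w)$. Since $\nabla_wu=0$ at our points, $|\nabla\tilde\pi|\le3\kappa$ at their images when $\delta$ is small. By (Q), the points fall into $N$ classes, within each of which

$$|z(t)-z(t')|\le2\omega\delta^r+3\Lambda\kappa\big(|x(t)-x(t')|+\theta\delta\big).$$

Comparison with (11) gives $\kappa|t-t'|\le(2+3\Lambda)\omega\delta^r$. Thus $\Sigma$ has outer measure $O(\omega\delta^{r-p})$, which tends to zero. □

**Theorem 1:** Let $\psi$ have type $(d_1,\dots,d_q)$, with $q\ge1$ and $r\ge D$. For every absolutely continuous curve $x(\cdot)$ and almost every $t$,

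$$\frac d{dt}\psi(x(t))=\langle v,\dot x(t)\rangle\qquad\text{for all }v\in G(x(t)).\tag{12}$$

Consequently, $G(x)=\partial\psi(x)=\{\nabla\psi(x)\}$ for almost every $x$, and $f$ is constant along every absolutely continuous curve of stationary points.

**Proof:** Apply Proposition 3, with $z=\psi\circ x$, to each chart in Proposition 2. This gives (12). Applying (12) to lines parallel to the axes and using Fubini's theorem, we find that $G$ is single valued almost everywhere. Proposition 1 identifies its value.

Now let $x(\cdot)$ be a curve of stationary points, and let (12) hold at $t$. Either $\nu=0$ in (8), or $\psi\circ x$ attains its maximum $0$ at $t$. In both cases $\langle\nabla f,\dot x\rangle=-\nu\langle v,\dot x\rangle=0$. □

In the terminology of [8], $G$ is a conservative field and $\psi$ is path differentiable.

## 4. Critical Values

A critical point may involve $n+1$ worst cases, so Proposition 2 suggests the order $(n+1)D$. We shall reduce this to $nD$ by showing that a point which needs all $n+1$ is a local minimizer.

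**Proposition 4:** Let $C_1,\dots,C_a$ be nonempty compact convex sets. Suppose that $0$ lies in the convex hull of their union, and that this is false for every proper subfamily. Let $V$ be their linear span. Then $\dim V\ge a-1$. If equality holds, there is a $c>0$ such that

$$\max_i\ \min_{v\in C_i}\langle v,h\rangle\ge c|h|\qquad\text{for all }h\in V.\tag{13}$$

**Proof:** Call $(v_i)\in\prod C_i$ *good* if $0\in\operatorname{co}\{v_1,\dots,v_a\}$. The good tuples form a nonempty closed set. By minimality and Carathéodory's theorem, a good tuple is the vertex set of an $(a-1)$-simplex with $0$ in its relative interior. Hence $\dim V\ge a-1$.

If equality holds, the good tuples also form an open subset of the connected set $\prod C_i$, so all tuples are good. Taking each $v_i$ to minimize $\langle\cdot,h\rangle$ on $C_i$, we see that the left side of (13) is positive for $h\in V\setminus\{0\}$. Compactness of the unit sphere gives $c$. □

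**Proposition 5:** Let $Z\subset\mathbb R^m$, with $m\le r$, and let $F:Z\to\mathbb R$. Suppose that for each $p\in Z$,

$$F(p')\ge F(p)-o(|p'-p|^r)\qquad\text{as }p'\to p\text{ in }Z.\tag{14}$$

Then $F(Z)$ is null.

**Proof:** We may suppose that $Z$ lies in the unit cube. Fix $\eta>0$. Let $Z_l$ consist of the $p\in Z$ such that $F(p')\ge F(p)-\eta|p'-p|^r$ for all $p'\in Z$ within $1/l$ of $p$. Divide the cube into $k^m$ equal cubes, with $k$ large. On the part of $Z_l$ in any one of them, $F$ oscillates by at most $\eta(\sqrt m/k)^r$. So $F(Z_l)$ has outer measure at most $\eta m^{r/2}$. The $Z_l$ increase to $Z$, and $\eta$ is arbitrary. □

We also need Morse's lemma [17,18]: the critical set of a $C^r$ function $F$ is a countable union of sets, within each of which $F(p')-F(p)=o(|p'-p|^r)$ as $p'\to p$. Together with Proposition 5 it gives the following known statement, which includes the Morse–Sard theorem.

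**(M)** A $C^r$ function on a $C^r$ manifold maps to a null set those of its critical points which lie in a given $C^1$ submanifold of dimension at most $r$.

**Theorem 2:** Let $\psi$ have type $(d_1,\dots,d_q)$ on $\mathbb R^n$, with $q\ge1$ and $r\ge nD$. Then

a) the values of $\psi$ at its critical points form a null set;

b) the values of $f$ at the stationary points of $P$ form a null set.

**Proof:** a) We prove a slightly more general statement, by induction on $q$. Let $\Theta=\max_j\psi^j$ be a finite maximum of functions $\psi^j=\max_{y}[-\phi^j]$ of the given type. Call $\hat x$ critical if $0$ lies in the convex hull of the sets $G_{\psi^j}(\hat x)$ with $j$ active. We claim that the critical values of $\Theta$ form a null set.

At a critical point, choose as few sets $C_i=G_{\psi^{j_i}}(\hat x;\hat y_i)$, $i=1,\dots,a$, as possible, with $j_i$ active and with $0$ in the convex hull of their union. Let $V$ be their span. Then $a\le n+1$. If $a=n+1$, then (7) and (13) show that $\hat x$ is a local minimizer of $\Theta$, and Proposition 5 disposes of all such points. Assume henceforth that $a\le n$. Write $\sum\mu_iv_i=0$, with convex weights $\mu_i$ and $v_i\in C_i$.

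*The case $q\ge2$.* Let $b_i$ be a normal vector associated with $v_i$ in (4). It is a combination of linearly independent active constraint gradients. Near $\hat y_i$, these constraints define a $C^r$ manifold, to which $b_i$ is normal. Let $\gamma_i$ parametrize this manifold near $\hat y_i$. We take $\gamma_i$ from a fixed countable atlas whose domains are Euclidean spaces. Consider

$$\Theta'(x,w_1,\dots,w_a)=\max_i\phi^{j_i}(x,\gamma_i(w_i)).$$

At the point corresponding to $(\hat x,\hat y_1,\dots,\hat y_a)$, every term equals $-\Theta(\hat x)$. By (6), the multiplier set of the $i$-th term contains $(-v_i,0)$. Thus $-\Theta(\hat x)$ is a critical value of $\Theta'$.

The terms of $\Theta'$ have type $(d_2,\dots,d_q)$ and at most $n(d_1+1)$ variables, so the induction hypothesis applies. Only countably many functions $\Theta'$ occur, and the claim follows.

*The case $q=1$.* Put $d=d_1$ and write $-\phi^{j_i}=\min_ku^{ik}$. In the space of $(z,x,y_1,\dots,y_a)$, let $\hat p=(\Theta(\hat x),\hat x,\hat y_1,\dots,\hat y_a)$. Consider those functions $u^{ik}(x,y_i)-z$ and $g^s(y_i)$ which vanish at $\hat p$, and let $L$ be the span of their gradients there.

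By (4), $L$ contains $(-1,v,0)$ for every $v\in C_i$ and every $i$. Hence $L\supset\mathbb R\times V\times\{0\}$, and $\rho=\dim L\ge a$. Choose $\rho$ of the functions whose gradients span $L$. Their common zeros at which the gradients remain independent form a $C^r$ manifold $W$, with

$$\dim W=1+n+ad-\rho\le nd+1-(\rho-a).$$

Only finitely many such manifolds occur. The restrictions to $W$ of $z$ and of the active $u^{ik}$ all have a critical point at $\hat p$. If $\rho>a$, then $\dim W\le r$ and (M) applies to $z$.

Suppose therefore that $\rho=a$. Then $\dim W\le r+1$, $\dim V=a-1$, and $L=\mathbb R\times V\times\{0\}$. In particular, for active $k$ we have $\nabla_yu^{ik}=0$ and $\nabla_xu^{ik}\in C_i$ at $\hat p$.

Assume first that some active $u^{ik}$, restricted to $W$, has a nonzero derivative of order at most $r$ at $\hat p$. The least such order is at least two. In local coordinates, some partial derivative of this restriction then vanishes at $\hat p$ and has a nonzero gradient there. So $\hat p$ lies in one of countably many $C^1$ hypersurfaces of $W$, and (M) applies again.

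In the remaining case,

$$u^{ik}=\Theta(\hat x)+o(|p-\hat p|^r)\qquad\text{for }p\in W\text{ and all active }(i,k).\tag{15}$$

Near $\hat p$, the manifold $W$ is a graph over its tangent space $\{0\}\times V^\perp\times\mathbb R^{ad}$. For each $x$ near $\hat x$ there is thus a point $p=(z,x',\hat y_1,\dots,\hat y_a)\in W$ with $x-x'\in V$ and $|p-\hat p|=O(|x-\hat x|)$.

Apply (13) with $h=x-x'$. By continuity of the gradients, there is an $i$ such that $u^{ik}(x,\hat y_i)\ge u^{ik}(x',\hat y_i)$ for all active $k$. The inactive $u^{ik}(x,\hat y_i)$ exceed $\Theta(\hat x)$. Hence, by (15),

$$\Theta(x)\ge\min_ku^{ik}(x,\hat y_i)\ge\Theta(\hat x)-o(|x-\hat x|^r).$$

Since $n\le r$, Proposition 5 completes the proof of a).

b) By (8), Proposition 2 and Carathéodory's theorem for cones, $\nabla f(x)$ is a combination of $m$ linearly independent slopes at $(x,0)$ of charts $u_1,\dots,u_m$, where $0\le m\le n$. The solutions of $u_j(x,w_j)=0$, $j=1,\dots,m$, at which the $\nabla_xu_j$ are independent form a $C^r$ manifold. Its dimension is at most $n-m+mD\le nD$, and $f(x)$ is a critical value of $f$ on it. There are countably many such manifolds, so (M) applies. □

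In particular, when $r\ge nD$, for almost every specification level $c$ all local minimizers of $f$ subject to $\psi-c\le0$ are stationary.

## 5. The Thresholds Cannot Be Lowered

In this section all the sets $Y$ are cubes. We note first that the functions of a given type are then closed under finite maxima.

Indeed, write each $\psi^j$ as an alternating max-min of $C^r$ functions $u^{jk}$ over unit cubes, with a common index set. Let $\ell(x)$ be a smooth lower bound for all the $u^{jk}$ on these cubes, and let $t$ be the first coordinate of the first stage variable. Choose smooth functions $0\le\beta_j(t)\le1$ with disjoint supports, and a smooth $\xi:[0,1]\to[0,1]$ mapping each set $\{\beta_j=1\}$ onto $[0,1]$. The data $\ell+\sum_j\beta_j(t)(u^{jk}-\ell)$, with $t$ replaced by $\xi(t)$ inside $u^{jk}$, then represent $\max_j\psi^j$.

Fix integers $Q\ge2$ and $B>(4Q)^r$, and put $\lambda_m=B^{-m}(1+2^{-m})/2$. Then

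$$\lambda_0=1,\qquad\frac1{2B}\le\frac{\lambda_{m+1}}{\lambda_m}<\frac1B.$$

For a set of digits $A=\sigma\{0,1,\dots,M-1\}$, define

$$S_m=\Big\{\sum_{l=1}^ma_l\lambda_l\ \Big|\ a_l\in A\Big\},\qquad S=\Big\{\sum_{l=1}^\infty a_l\lambda_l\ \Big|\ a_l\in A\Big\},\qquad\delta(t)=\operatorname{dist}(t,S).$$

For $H\ge6$, call $A$ *$H$-sparse* if $\sigma\ge H$ and $M\sigma\le B$. In that case $S_m\subset S\subset S_m+[0,2\lambda_m]$, and distinct points of $S_m$ are at least $(H-2)\lambda_m$ apart. Hence, for $t=s+\lambda_mu$ with $s\in S_m$ and $|u|\le H/3$,

$$\operatorname{dist}(t,S_m)=|u|\lambda_m,\qquad(|u|-2)\lambda_m\le\delta(t)\le|u|\lambda_m.\tag{16}$$

A maximization over $d$ variables can add together $d+1$ Cantor sets. To repeat this through alternating stages, we must also control the sign of the function in the gaps, at every scale. The next result provides this control.

**Proposition 6:** Given a type $(d_1,\dots,d_q)$, $q\ge1$, and $R\ge4$, there is an $H\ge6R$, independent of $Q$ and $B$, with the following property. Let $A$ be $H$-sparse with $Q^D$ digits. Let $U_m\subset\{u\mid4\le|u|\le R\}$, $m\ge0$, be arbitrary, possibly empty, sets, and let $0<\kappa\le1/B$. Put

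$$Z=S\cup\bigcup_m(S_m+\lambda_mU_m),\qquad Z^\kappa=\bigcup_m\big(S_m+\lambda_m(U_m+(-\kappa,\kappa))\big).$$

Then there is a function $\phi$ on $\mathbb R$, of the given type and with $C^r$ data, such that

$$\phi\le-\delta\ \text{ on }Z,\qquad\phi\ge\delta\ \text{ outside }Z^\kappa.\tag{17}$$

**Proof:** We call $S_m+\lambda_mU_m$ the *islands of generation $m$*. The set $S$ and all islands of generation at least $m$ lie within $R\lambda_m$ of $S_m$. On earlier islands, $\delta\ge2B\lambda_m$ by (16). Hence $Z\subset[-R,R]$, and

$$s+\lambda_mu\notin Z\qquad\text{for }s\in S_m,\ R<|u|\le H/3.\tag{18}$$

Let

$$P_m=\{u\in[-2R,2R]\mid\operatorname{dist}(s+\lambda_mu,Z)\ge\kappa\lambda_m\text{ for all }s\in S_m\}.$$

We claim that every $t\in[-2R,2R]$ outside $S\cup Z^\kappa$ lies in some $S_m+\lambda_mP_m$. Take the largest $m$ with $\operatorname{dist}(t,S_m)\le2R\lambda_m$, and write $t=s+\lambda_mu$ with $s\in S_m$ and $|u|\le2R$. Let $t'=s'+\lambda_mu$, with $s'\in S_m$ arbitrary. By the choice of $m$ and the separation of $S_m$, we have $\operatorname{dist}(t',S_{m+1})>2R\lambda_{m+1}$. The distance from $t'$ is therefore

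- at least $R\lambda_{m+1}\ge\kappa\lambda_m$ to $S$ and to the later islands;
- at least $\kappa\lambda_m$ to the islands of generation $m$, because $t\notin Z^\kappa$;
- at least $(2B-2R)\lambda_m$ to the earlier islands.

Thus $u\in P_m$, as claimed.

It now suffices to construct a function $\phi^*$ of the given type and a constant $c>0$ with

$$\phi^*\ge0\ \text{ on }S,\qquad\phi^*\ge c\lambda_m\ \text{ on }S_m+\lambda_mP_m,\qquad\phi^*\le-c\delta\ \text{ on }Z.\tag{19}$$

For then a large multiple of $\max\{\phi^*(t),\,|t|-3R/2\}$ satisfies (17). We use induction on $q$, writing $d=d_1$.

*The case $q=1$.* Take $H=6R$. Inside $(0,1)^d$, choose disjoint closed cubes $C_a$, $a\in A$, of side $1/(4Q)$. Choose smooth functions $0\le\beta_a\le1$, equal to $1$ on $C_a$, with disjoint compact supports in $(0,1)^d$. Choose smooth functions $\alpha$ and $\beta$, supported in a ball in $(0,1)^d$ disjoint from those supports, such that $|\alpha|\le2R$, $0\le\beta\le1$, and $\alpha$ maps $\{\beta=1\}$ onto $[-2R,2R]$.

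By mollification, choose smooth $h_m:\mathbb R\to[-\kappa/4,\kappa/4]$, with derivative bounds independent of $m$, equal to $\kappa/4$ on $P_m$ and to $-\kappa/4$ at distance $\kappa/2$ or more from $P_m$. Define maps into $\mathbb R^2$ by

$$\Gamma_m=\lambda_m\big(\alpha,\ \beta\,(1+h_m\circ\alpha)\big)+\sum_{a\in A}\beta_a\,(a\lambda_{m+1},\ \lambda_m-\lambda_{m+1}).$$

Let $\Phi_a$ be the homothety of $[0,1]^d$ onto $C_a$. For a word $w=(a_1,\dots,a_m)$, let $\Phi_w=\Phi_{a_1}\circ\dots\circ\Phi_{a_m}$. Set

$$\Gamma=(\Gamma^1,\Gamma^2)=(0,-1)+\sum_{m\ge0}\ \sum_{w\in A^m}\Gamma_m\circ\Phi_w^{-1}.$$

For fixed $m$ the summands have disjoint supports, and their sum has $C^r$ norm $O(\lambda_m(4Q)^{rm})$. Since $B>(4Q)^r$, the map $\Gamma$ is $C^r$. Put

$$\phi^*(t)=\max_{y\in[0,1]^d}\big[\Gamma^2(y)-|t-\Gamma^1(y)|\big].$$

If $y$ lies in cubes $\Phi_w([0,1]^d)$ of all generations, then $\Gamma(y)\in S\times\{0\}$, and every point of $S\times\{0\}$ is obtained in this way. Otherwise, let $m$ be the last generation containing $y$. The sum telescopes and gives

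$$\Gamma(y)=(s+\lambda_mu,\ \lambda_mv),\qquad s\in S_m,\quad|u|\le2R,\quad v\le h_m(u).$$

(On the support of $\beta_a$ we use $v\le-1/(2B)\le-\kappa/4$.) All such points with $v=h_m(u)$ are attained. This proves the first two parts of (19).

Now let $t\in Z$ and $e=|t-s-\lambda_mu|$. Either $h_m(u)=-\kappa/4$, or $u$ is within $\kappa/2$ of $P_m$, in which case $e\ge\kappa\lambda_m/2$. In both cases

$$\lambda_mv-e\le-e/4-\kappa\lambda_m/8,$$

while $\delta(t)\le e+2R\lambda_m$. The points of $S\times\{0\}$ contribute at most $-\delta(t)$. The third part of (19) follows.

*The case $q\ge2$.* Write $D=(d+1)D'$ and

$$A=A_0+\dots+A_d,\qquad A_j=\sigma Q^{jD'}\{0,\dots,Q^{D'}-1\}.$$

Each $A_j$ is $H$-sparse. Denote the associated objects by $S^j_m$, $S^j$ and $\delta_j$. Then $S_m=\sum_jS_m^j$ and $S=\sum_jS^j$. Put

$$b=4R+3(d+1),\qquad R'=(d+1)b,\qquad U_m^0=P_m-db,\qquad U^j_m=\{b\}\quad(1\le j\le d).$$

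The offsets $-db,b,\dots,b$ sum to zero, but no proper nonempty subfamily does. This will force islands to combine within a single generation.

Let $H\ge6R'$ be the constant for $R'$ and the type $(d_2,\dots,d_q)$. Let $\phi_j$ satisfy (17) for $A_j$, $U^j_m$ and $\kappa'=\kappa/(d+1)$, and let $Z_j^{\kappa'}$ be the corresponding enlarged islands. Define

$$\phi^*(t)=\max_{y\in[0,b+2]^d}\Big[-\max_{0\le j\le d}\phi_j(y_j)\Big],\qquad y_0=t-y_1-\dots-y_d.$$

For $t\in S$, take $y_j\in S^j$ to get $\phi^*(t)\ge0$. For $t\in S_m+\lambda_mP_m$, take $y_j\in S_m^j+\lambda_mU^j_m$ to get $\phi^*(t)\ge2\lambda_m$.

Now let $t\in Z$, and let $y$ be arbitrary. Let $I=\{j\mid y_j\in Z_j^{\kappa'}\}$ and $\Delta=\max_{j\notin I}\delta_j(y_j)$, an empty maximum being $0$. We show that some index lies outside $I$ and that

$$\delta(t)\le(d+1)(R'+1)\Delta.\tag{20}$$

Since $\phi_j(y_j)\ge\delta_j(y_j)$ for $j\notin I$, this gives the third part of (19).

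We always have $\delta(t)\le\sum_j\delta_j(y_j)$, which settles the case $I=\emptyset$. Otherwise, let $m$ be the earliest generation among the enlarged islands containing the $y_j$, $j\in I$. Let $J\subset I$ be the set of indices of that generation. For $j\in I$ we have $\delta_j(y_j)\le(R'+1)\lambda_m$, so it is enough to prove that $\Delta>\lambda_m$.

Suppose that $\Delta\le\lambda_m$. Since $(R'+1)\lambda_{m+1}\le\lambda_m$, every $j\notin J$ then has $\delta_j(y_j)\le\lambda_m$, and so $y_j$ is within $3\lambda_m$ of $S_m^j$. If $J$ contains all the indices, then $t$ is at distance less than $\kappa\lambda_m$ from $S_m+\lambda_mP_m$. This contradicts the definition of $P_m$. If it does not, then $t=s+\lambda_mu$ with $s\in S_m$ and

$$|u-ib|\le2R+3(d+1)\qquad\text{for an integer }i,\quad1\le|i|\le d.$$

Hence $2R\le|u|\le R'\le H/3$, which contradicts (18). □

**Theorem 3:** Fix $n\ge1$ and a type $(d_1,\dots,d_q)$ with $q\ge2$.

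a) If $r<D$, there is a $\psi$ of this type, with $C^r$ data, such that $\partial\psi$ is multivalued on a set of positive measure. Moreover, (12) fails along a straight line, even with $\partial\psi$ in place of $G$.

b) If $r<nD$, each conclusion of Theorem 2 fails for some $\psi$ of this type with $C^r$ data and some linear $f$, even with $\partial\psi$ in place of $G$.

**Proof:** Let $F$ be the set of sums $\sum_{l\ge1}a_l\lambda_l$ with digits in $H\{0,\dots,B-1\}$. Its $m$-th approximation consists of $B^m$ intervals of length $H(B-1)\sum_{l>m}\lambda_l$. This length is less than $H\lambda_m$, so the intervals are disjoint. Their total length is at least $H/2$. Thus $F$ is a nowhere dense Cantor set of positive measure.

a) Let $d=d_1$, $M=Q^{D/(d+1)}$ and $B=M^{d+1}=Q^D$. Take $H$ from Proposition 6 for $R=4$ and the type $(d_2,\dots,d_q)$. For large $Q$ we have $B>(4Q)^r$, and $A=H\{0,\dots,M-1\}$ is $H$-sparse. With no islands, we obtain a function $\phi\ge\delta$ which vanishes on $S$. Note that $F=S+MS+\dots+M^dS$. Hence

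$$\psi(t)=\max_{y\in[0,2]^d}\Big[-\max\Big\{\phi\Big(t-\sum_{j=1}^dM^jy_j\Big),\ \phi(y_1),\dots,\phi(y_d)\Big\}\Big]$$

vanishes on $F$ and satisfies $\psi\le-c\operatorname{dist}(\cdot,F)$, where $1/c=\sum_{j=0}^dM^j$.

Each bounded gap of $F$ therefore contains points with $\psi'\ge c$ and points with $\psi'\le-c$. The gaps accumulate at every point of $F$, so $\partial\psi\supset[-c,c]$ on $F$. For $n>1$, use $\psi(x_1)$.

b) It suffices to find $\psi$, a linear $f$ and a set $X$ such that $f(X)=F$, $\psi=0$ on $X$, and $\partial\psi$ contains a fixed ball about $0$ on $X$. All points of $X$ are then stationary for $P$. For small $\eta>0$ they are also critical for $\psi+\eta f$, with set of values $\eta F$.

For $n=1$, part a) provides these objects. For $n\ge2$, let $M=Q^D$ and $B=M^n$, and take $H$ for $R=4$ and the type $(d_1,\dots,d_q)$. For large $Q$, Proposition 6 again gives a function $\phi\ge\delta$ which vanishes on $S$, with $A=H\{0,\dots,M-1\}$. Put

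$$\psi(x)=\max_i\phi(x_i),\qquad f(x)=\sum_iM^{i-1}x_i,\qquad X=S^n.$$

Then $f(X)=F$. If the $i$-th coordinate of a point of $X$ is moved into a gap of $S$, then $\psi=\phi(x_i)$ near the new point. The argument in a) shows that, on $X$, the set $\partial\psi$ contains all the coordinate unit vectors and their negatives. □

## 6. An Implementable Algorithm

We return to (1). Since (12) holds for every multiplier, an algorithm need not collect scenarios, and it need not rely on semismoothness.

We assume that finite $h$-dense subsets $E_h\subset E$ and $T_h\subset T$ can be generated, and that a Lipschitz bound for the $\zeta^k(x,\cdot,\cdot)$ is available. Let $\chi(x,\varepsilon)=\min_{\tau\in T}\max_k\zeta^k(x,\varepsilon,\tau)$. Let $\chi_h$ and $\psi_h$ be defined with $E_h$ and $T_h$ in place of $E$ and $T$. Let $N_E^\eta$ and $N_T^\eta$ be the cones generated by the gradients of the constraints whose values are at least $-\eta$.

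**Subalgorithm 1:** Computes an approximate value and multiplier.

*Data:* $x\in\mathbb R^n$, $\eta>0$.

*Step 0:* Choose $h$ so small that the Lipschitz bound guarantees $|\chi_h-\chi|\le\eta$ and $|\psi_h-\psi|\le\eta$ at $x$.

*Step 1:* For each $\varepsilon\in E_h$ with $\chi_h(x,\varepsilon)\ge\psi_h(x)-\eta$, consider the pairs $(\tau,k)\in T_h\times K$ with
$$\zeta^k(x,\varepsilon,\tau)\ge\psi_h(x)-\eta,\qquad\max_l\zeta^l(x,\varepsilon,\tau)\le\psi_h(x)+\eta.$$
By linear programming, seek convex weights $\mu_{\tau k}$ on these pairs such that
$$\operatorname{dist}_\infty\Big(-\sum_k\mu_{\tau k}\nabla_\tau\zeta^k,\ N_T^\eta(\tau)\Big)\le\eta\sum_k\mu_{\tau k}\ \text{ for all }\tau,\qquad\operatorname{dist}_\infty\Big(\sum_{\tau,k}\mu_{\tau k}\nabla_\varepsilon\zeta^k,\ N_E^\eta(\varepsilon)\Big)\le\eta.$$

*Step 2:* If weights are found for some $\varepsilon$, return $\psi^\eta(x)=\psi_h(x)$ and $v^\eta(x)=\sum\mu_{\tau k}\nabla_x\zeta^k$. Else halve $h$ and go to Step 1. □

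**Proposition 7:** Subalgorithm 1 terminates. If $x_i\to x$ and $\eta_i\to0$, then the vectors $v^{\eta_i}(x_i)$ are bounded and their accumulation points lie in $G(x)$.

**Proof:** By Proposition 1, (5) has a solution. Move its $\varepsilon$ and $\tau_j$ to nearest grid points. For small $h$, the result satisfies the requirements of Step 1.

Boundedness is clear. Pass to a subsequence along which the selected scenarios converge. Their limit $\varepsilon$ is a worst case at $x$. For each $\tau$ of positive weight, normalize the weights $\mu_{\tau k}$ and average the gradients $\nabla_{(x,\varepsilon)}\zeta^k$. Every limit of such averages lies in $-G_\phi(x,\varepsilon)$, where $\phi=-\chi$. Indeed, limiting tunings are optimal, limiting indices are active, and MF bounds the constraint multipliers. Since $-G_\phi(x,\varepsilon)$ is convex, it also contains every limit $(v,b)$ of the overall averages. By MF again, $b\in N_E(\varepsilon)$, so $v\in G(x;\varepsilon)$. □

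The master algorithm combines this with the standard improvement function [23]

$$F(y;x)=\max\{f(y)-f(x),\ \psi(y)\}.$$

**Master Algorithm 1**

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$ and $\eta=1$.

*Step 1:* Set $y=x_i$ and repeat the following $1/\eta$ times. Put $v=\nabla f(y)$ if $f(y)-f(x_i)>\psi^\eta(y)$, and $v=v^\eta(y)$ otherwise. Replace $y$ by $y-\eta v/(1+|v|)$.

*Step 2:* If $\max\{f(y)-f(x_i),\psi^\eta(y)\}\le\max\{0,\psi^\eta(x_i)\}-3\eta$, set $x_{i+1}=y$. Else set $x_{i+1}=x_i$ and halve $\eta$.

*Step 3:* Increase $i$ by one and go to Step 1. □

**Theorem 4:** Let $r\ge(n_\varepsilon+1)n_\tau$, and suppose that $0\notin G(x)$ whenever $\psi(x)\ge0$. Then every accumulation point $\hat x$ of $\{x_i\}$ is feasible and stationary for $P$.

**Proof:** Let $\eta_i$ be the precision used at iteration $i$, and let $\Delta_i=F(x_i;x_i)-F(x_{i+1};x_i)$. Then $\Delta_i\ge\eta_i$ if $y$ is accepted, and $\Delta_i=0$ if it is not.

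If no iterate is feasible, then $0<\psi(x_{i+1})\le\psi(x_i)-\Delta_i$ for all $i$. Otherwise all late iterates are feasible and $f(\hat x)\le f(x_{i+1})\le f(x_i)-\Delta_i$. In both cases $\Delta_i\to0$, and hence $\eta_i\to0$.

We now pass to continuous time, as in [22]. Interpolating the points of Step 1, with time step $\eta_i$, gives a $1$-Lipschitz curve on $[0,1]$. Along a subsequence these curves converge uniformly to a curve $y(\cdot)$ with $y(0)=\hat x$.

Let $\Gamma(y)$ be $\{\nabla f(y)\}$, $G(y)$, or the convex hull of both, according as $f(y)-f(\hat x)$ is greater than, less than, or equal to $\psi(y)$. By Proposition 7 and the convergence theorem for differential inclusions with convex values [21, Chapter 1],

$$\dot y(t)\in-\operatorname{co}\{v/(1+|v|)\mid v\in\Gamma(y(t))\}\qquad\text{almost everywhere.}$$

Thus $\dot y=-\alpha v$ with $\alpha(t)>0$ and $v(t)\in\Gamma(y(t))$. Two Lipschitz functions of $t$ have equal derivatives almost everywhere on the set where they agree. Theorem 1 therefore gives

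$$\frac d{dt}F(y(t);\hat x)=-\alpha(t)|v(t)|^2\qquad\text{almost everywhere.}$$

If $0\notin\Gamma(\hat x)$, then $v(t)\ne0$ for small $t$, so $c=F(\hat x;\hat x)-F(y(1);\hat x)>0$. Along the subsequence, Step 2 then eventually accepts, and $\Delta_i\to c$. This is a contradiction.

Hence $0\in\Gamma(\hat x)$. Under our hypothesis on $G$, this implies (8). □

## 7. Conclusion

For $q\ge2$ stages, the chain rule is guaranteed exactly when $r\ge D$, and Sard's theorem exactly when $r\ge nD$. In particular, both hold at every depth for $C^\infty$ data satisfying MF. With $q$ scalar stages, the first threshold is already $2^{q-1}$.

Like the method of [1], our algorithm requires approximate global evaluations of $\psi$, and we claim no bound on their cost. Any procedure with accuracy $\eta$ and the property in Proposition 7 may replace the grid search.

## APPENDIX: COMPARISON WITH THE CONDITION IN [1]

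Let $E=T=[-1,1]$. Write $x=(x^1,x^2)$, impose $|x^1|\le1$, and take

$$f(x)=x^2+\tfrac12x^1,\qquad\zeta(x,\varepsilon,\tau)=\tau(x^1-\varepsilon)-x^2.$$

Then $\chi(x,\varepsilon)=-|x^1-\varepsilon|-x^2$ and $\psi(x)=-x^2$. The only local minimizer is $(-1,0)$.

At a point $(a,0)$ with $|a|<1$, the second relation in (5) forces the average tuning to be zero. Hence $G=\{(0,-1)\}$, and the point is not stationary.

The condition $\theta_{\Omega,E}=0$ of [1] nevertheless holds there, with tunings $\tau_\varepsilon=-\operatorname{sign}(a-\varepsilon)$. To see this, let $\varepsilon\to a$ from both sides. For a step $h$ and any bounded changes of the tunings, the supremum of the linearized constraints is at least $|h^1|-h^2$. The linearized cost is $h^2+\frac12h^1$. These two numbers cannot both be negative.

Master Algorithm 3 of [1] can also converge to each such point. Starting from $E_0=\{0\}$, its first two iterations can generate the scenarios $-1$ and $1$. For consecutive scenarios $\alpha<\beta$, the point $\big(\frac{\alpha+\beta}2,-\frac{\beta-\alpha}2\big)$ is a strict local minimizer of the discretized problem, so it passes the subproblem test with zero tolerance. Its exact worst case is the midpoint $\frac{\alpha+\beta}2$. With dropping thresholds $\hat\delta_j=2^{-j-1}$, no generated scenario is discarded. Repeated bisection of an interval containing $a$ is then an admissible run, and it converges to $(a,0)$.
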